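# The exact exponential cost of certified bounds on log-concave integrals

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing constants and moments of unnormalized densities are needed throughout Bayesian inference, and some uses call for an interval that surely contains the true value. Martin, Chouzenoux and Elvira obtain such intervals from tangent Gaussian envelopes, when the curvature of the negative log-density lies between two known matrices. Their work leaves open how many evaluations of the density this guarantee requires.

In this paper, we determine that number up to a lower-order term in its logarithm, for every pair of curvature matrices, whenever it is superpolynomial. The answer is an explicit rate–distortion formula in the generalized eigenvalues of the two matrices. For condition number $\kappa$ in dimension $d$, bounds of ratio $e^\varepsilon$ cost, to leading exponential order,
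$$
\Big(\frac12+\frac12\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\coth\frac{\varepsilon}{2d}\Big)^{d/2}
$$
evaluations. The lower bound has no error term, and the hardest target is a Gaussian. The matching method refines a convexified envelope sequentially. For ratios exponential in $d$, we also attain the optimal exponent in running time. We extend the result to moments, characterize when the cost stays bounded as $d$ grows, and show that tangent Gaussian envelopes are exponentially suboptimal.

## 1. Introduction and Problem Statement

### 1.1. Introduction

For smooth, strongly log-concave targets, Monte Carlo methods estimate the normalizing constant at polynomial cost [2], but they fail with positive probability. Envelope methods give bounds that always hold. They include the tangent and chord envelopes of adaptive rejection sampling [3] and the polynomial envelopes of Evans and Swartz [4]. Martin, Chouzenoux and Elvira [1] use tangent Gaussian majorants and minorants with sequentially chosen tangency points. They prove convergence in dimension one and propose a multidimensional implementation, with the aim of bounding the variance of importance samplers.

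Less is known about the cost of such guarantees. In fixed dimension, $N$ quadratic pieces approximate a smooth function at the rate $N^{-2/d}$ [5]. Deterministic integration suffers from the curse of dimensionality for log-concave weights [6] and for convex integrands [7]. The closest work concerns convex bodies. Approximating volume within $(1+\epsilon)^d$ requires $(1+c/\epsilon)^{d/2}$ queries [8], and time $2^{O(d)}(1+1/\epsilon)^d$ suffices [9, 10]. These results do not show the effect of curvature bounds, under which one evaluation already gives the ratio $\kappa^{d/2}$. Deterministic methods that use an explicit formula for the integrand, such as [11], address a different question.

For the *minimization* of smooth, strongly convex functions, exact oracle complexities are known [12]. We establish the counterpart, at the level of exponents, for certified integration.

### 1.2. Problem Statement

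We consider
$$
\mathcal Z=\int_{\mathbb R^d}\pi(x)\,dx,\qquad \mathcal I=\int_{\mathbb R^d}f(x)\pi(x)\,dx,\qquad \pi=e^{-\phi}.
$$

**Assumption 1.** The function $\phi$ is differentiable, with $\phi(0)=0$ and $\nabla\phi(0)=0$. For known positive definite matrices $\mathbf B\preceq\mathbf A$ and all $x,t$,
$$
\tfrac12(x-t)^\top\mathbf B(x-t)\le \phi(x)-\phi(t)-\nabla\phi(t)^\top(x-t)\le\tfrac12(x-t)^\top\mathbf A(x-t).
$$

With diagonal matrices, this is the setting of the multidimensional algorithm of [1]. Remark 1 removes the condition at the origin.

Let $\kappa_1,\dots,\kappa_d$ be the eigenvalues of $\mathbf B^{-1}\mathbf A$. After a linear change of variables, $\mathbf B=\mathrm{Id}$ and $\mathbf A=\mathrm{Diag}(\kappa_i)$. Coordinates with $\kappa_i=1$ factor out as exact Gaussians, so we assume $\kappa_i>1$. We set
$$
D=\mathrm{Diag}\big(\sqrt{\kappa_i-1}\big),\qquad s=1+\sum_i(\kappa_i-1).
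$$

A *certified method* evaluates $(\phi,\nabla\phi)$ at adaptively chosen points, the origin counting as the first. It returns bounds $\underline{\mathcal Z}\le\mathcal Z\le\overline{\mathcal Z}$ for every $\phi$ satisfying Assumption 1. Its *gap* is $\log(\overline{\mathcal Z}/\underline{\mathcal Z})$. We write $N^*(\varepsilon)$ for the least worst-case number of evaluations that guarantees a gap of at most $\varepsilon$.

### 1.3. Paper Contributions and Outline

For $\theta\in[0,1)^d$, define
$$
\Lambda_i(\theta_i)=\frac{\sqrt{\kappa_i}+\theta_i}{1+\theta_i\sqrt{\kappa_i}},\qquad
\Gamma(\theta)=\sum_i\log\Lambda_i(\theta_i),\qquad
\rho(\theta)=\frac12\sum_i\log\frac1{1-\theta_i},
$$
and let $R(\varepsilon)=\min\{\rho(\theta):\Gamma(\theta)\le\varepsilon\}$. Our main result, Theorem 3, states that
$$
R(\varepsilon)\le\log N^*(\varepsilon)\le\Big(\sqrt{R(\varepsilon)}+C\sqrt{\log\tfrac{2ds}{\min(1,\varepsilon)}}\Big)^2 .\tag{1}
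$$
Throughout, $C$ denotes an absolute constant that may change between occurrences. Thus $\log N^*\sim R$ whenever $e^R$ is superpolynomial in $d$, $s$ and $1/\varepsilon$.

The main new tool is the sharp smoothing inequality of Lemma 4. We combine it with several known ideas:

- the removal of curvature bounds by conjugation [13];
- variational inference with triangular maps [14];
- soft covering [15], proved by a truncation as in [16];
- cutting planes [17].

The lower bound uses Shannon's rate–distortion converse [18] and Talagrand's transport inequality [19].

Section 2 constructs the bounds, and Section 3 selects the tangency points. Section 4 proves (1) and treats running time. Section 5 applies the results to moments and importance sampling. Section 6 gives explicit rates and compares them with the envelopes of [1].

## 2. A variational construction of integral bounds

### 2.1. Notation

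We write $G$ for a standard Gaussian vector, $\gamma$ for its law, and $\|\cdot\|_p$ for the $L^p$ norm of the Euclidean length. Functions appearing in an expectation without an argument are evaluated at $G$. We will use
$$
w_i(\theta_i):=-(\log\Lambda_i)'(\theta_i)=\frac{\kappa_i-1}{(\sqrt{\kappa_i}+\theta_i)(1+\theta_i\sqrt{\kappa_i})}.\tag{2}
$$
Hence $\log\Lambda_i$ is convex on $[0,1]$ and decreases from $\frac12\log\kappa_i$ to $0$. Also, $\Lambda_i(\theta_i)\le1/\theta_i$.

### 2.2. Convexified tangent majorants

Assumption 1 holds exactly when
$$
\phi(x)=\tfrac12|x|^2+\psi(Dx),
$$
where $\psi$ is convex, has a 1-Lipschitz gradient, and satisfies $0\le\psi(z)\le|z|^2/2$. We call such a $\psi$ *admissible*. Then
$$
\mathcal Z=(2\pi)^{d/2}e^{F(\psi)},\qquad F(\psi)=\log \mathbb E\,e^{-\psi(DG)}.
$$

**Lemma 1.** *Let $\psi$ be admissible and $X\sim\pi/\mathcal Z$. Then $-s/2\le F(\psi)\le0$, the density of $X$ with respect to $\gamma$ is at most $e^{s/2}$, and $\|DX\|_8\le Cs$.*

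*Proof.* Jensen's inequality and $0\le\psi\le|\cdot|^2/2$ give the first two claims. Since $\mathbb E e^{|DG|^2/(4s)}\le\sqrt2$, we obtain $\mathbb P(|DX|^2>2s^2+4st)\le\sqrt2e^{-t}$, which gives the third. ∎

**Remark 1.** If the mode is unknown, gradient descent with step $1/s$ contracts $|\nabla\phi|$ by a factor $1-1/s$ per evaluation. Suppose that $v=\nabla\phi(t)$ has $|v|\le1$. The potential $\phi(t+x)-\phi(t)-v^\top x$ satisfies Assumption 1. Under its target, Lemma 1 gives $\mathbb E e^{u^\top X}\le e^s$ for unit vectors $u$, so $|\log\mathbb E e^{-v^\top X}|\le s|v|$ by Jensen's inequality. Recentering therefore adds at most $2s|v|$ to the gap.

For a closed convex $H:\mathbb R^d\to[0,\infty]$ with $H(0)=0$, let
$$
\psi_H(z)=\min_y\big\{H(y)+\tfrac12|z-y|^2\big\},\qquad F_H=F(\psi_H).
$$
We recall the standard properties of this Moreau envelope [20]. It is admissible, and its conjugate is $H^*+\frac12|\cdot|^2$. The minimizer $y=\mathrm{prox}_H(z)$ is characterized by $z-y\in\partial H(y)$. It satisfies $|y|\le|z|$ and $\nabla\psi_H(z)=z-y$.

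**Lemma 2.** *Let $\psi$ be admissible, $0<\tau\le1/2$ and $K=s/\tau$. There is a convex function $H$ with a $K$-Lipschitz gradient such that*
$$
0\le H\le\tfrac K2|\cdot|^2,\qquad \psi_H=(1-1/K)\psi,\qquad F(\psi)\le F_H\le F(\psi)+\tau .
$$
*For any $y$, at most $\lceil K\log(1+K|y|^2/\tau)\rceil$ evaluations produce an affine function $l\le H$ with $l(y)\ge H(y)-\tau$ and $|\nabla l|\le2K|y|$.*

*Proof.* Let $\tilde\psi=(1-1/K)\psi$. The function $\tilde\psi^*-\frac12|\cdot|^2$ is $1/K$-strongly convex and has minimum $0$ at the origin. Take $H$ to be its conjugate, so that $\psi_H=\tilde\psi$. Jensen's inequality and Lemma 1 give $F(\psi)\le F_H\le(1-1/K)F(\psi)\le F(\psi)+\tau$.

Set $z_0=0$ and $z_{m+1}=y+\nabla\tilde\psi(z_m)$. The evaluation at $z_m$ reveals the point $y_m=z_m-\nabla\tilde\psi(z_m)$, together with
$$
\nabla H(y_m)=\nabla\tilde\psi(z_m),\qquad H(y_m)=\tilde\psi(z_m)-\tfrac12|\nabla\tilde\psi(z_m)|^2 .
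$$
By contraction, $|y-y_m|=|z_{m+1}-z_m|\le e^{-m/K}|y|$. The tangent to $H$ at $y_m$ is therefore within $\frac K2e^{-2m/K}|y|^2$ of $H$ at $y$. Its slope has norm at most $K|y_m|\le2K|y|$. ∎

If $M$ is the maximum of $0$ and finitely many such tangents, then $\exp(-\frac12|x|^2-\psi_M(Dx))$ is a known majorant of $\pi$. Hence $F(\psi)\le F_H\le F_M$. It remains to bound $F_H$ from below.

### 2.3. Lower bounds from triangular maps

Call $S:\mathbb R^d\to\mathbb R^d$ *triangular* if each $S_i(g)$ depends only on $g_1,\dots,g_i$, is $C^1$ in $g_i$, and satisfies $S_i,\partial_iS_i\in L^2(\gamma)$. Monotonicity is not required.

Let $L_i:\mathbb R\to\mathbb R$ be the concave $C^1$ function that equals $\log$ on $[\kappa_i^{-1/2},\infty)$ and is affine elsewhere. Since $uL_i'(u)\le1$ for all $u$,
$$
L_i(\alpha u)\ge L_i(u)+\log\alpha\qquad(0<\alpha\le1).\tag{3}
$$
For triangular $S$ and $T\in L^2(\gamma;\mathbb R^d)$, define
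$$
J_H(S,T)=\frac d2+\mathbb E\Big[\sum_iL_i(\partial_iS_i)-H(T)-Q(S,T)\Big],\qquad Q(x,y)=\tfrac12|x|^2+\tfrac12|Dx-y|^2 .
$$

Let $p_H\propto e^{-\phi_H}$ be the probability density with $\phi_H(x)=\frac12|x|^2+\psi_H(Dx)$. Let $S^H$ be the Knothe–Rosenblatt map from $\gamma$ to $p_H$. Its $i$-th component is the increasing map from $\mathcal N(0,1)$ to the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$. Put $T^H=\mathrm{prox}_H(DS^H)$.

**Lemma 3.** *We have $\kappa_i^{-1/2}\le\partial_iS_i^H\le1$, and $F_H=J_H(S^H,T^H)=\max_{S,T}J_H(S,T)$.*

*Proof.* Write the conditional density of $X_i$ as $e^{-V}$. The function $V(x)-x^2/2$ is convex by Prékopa's theorem. The function $\kappa_ix^2/2-V(x)$ is convex because mixtures of log-convex functions are log-convex. Under these two conditions, Caffarelli's contraction theorem [21] states that the increasing map from $\mathcal N(0,1)$ to $e^{-V}$ has derivative in $[\kappa_i^{-1/2},1]$.

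The Gaussian density equals $p_H(S^H)\prod_i\partial_iS_i^H$. Taking logarithms and expectations gives $F_H=J_H(S^H,T^H)$.

For any other pair $(S,T)$, convexity of $\phi_H$ and concavity of $L_i$ give
$$
H(T)+Q(S,T)\ge\phi_H(S)\ge\phi_H(S^H)+\nabla\phi_H(S^H)^\top(S-S^H),
$$
$$
L_i(\partial_iS_i)\le\log\partial_iS^H_i+\frac{\partial_i(S_i-S_i^H)}{\partial_iS_i^H}.
$$
Let $v=(S-S^H)\circ(S^H)^{-1}$. By triangularity, the last fraction is $(\partial_iv_i)(S^H)$. Therefore
$$
J_H(S,T)-F_H\le\sum_i\int(\partial_iv_i-v_i\,\partial_i\phi_H)\,p_H=\sum_i\int\partial_i(v_ip_H)=0 .
$$
The last equality holds because $v_i$, $\partial_iv_i$ and $\partial_i\phi_H$ lie in $L^2(p_H)$, so that $v_ip_H$ and $\partial_i(v_ip_H)$ are integrable. ∎

### 2.4. A sharp smoothing inequality

For $\theta\in(0,1)^d$, let
$$
P_\theta h(g)=\mathbb E\,h\Big(\big(\theta_ig_i+\sqrt{1-\theta_i^2}\,G_i\big)_{i\le d}\Big)
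$$
be the Ornstein–Uhlenbeck operator. It preserves $\gamma$ and multiplies the Hermite coefficient of multi-index $\nu$ by $\theta^\nu=\prod_j\theta_j^{\nu_j}$. It also satisfies $\partial_iP_\theta=\theta_iP_\theta\partial_i$.

**Lemma 4.** *Let $0<\theta_1\le\dots\le\theta_d<1$. For every triangular $S$ and every $T\in L^2(\gamma;\mathbb R^d)$,*
$$
\frac d2+\mathbb E\Big[\sum_iL_i(P_\theta\partial_iS_i)-H(P_\theta T)-Q(S,T)\Big]\le F_H+\Gamma(\theta).
$$

*Proof.* Put $\alpha_i=1/\Lambda_i(\theta_i)$, and define
$$
\tilde S_i=\mathbb ES_i+\frac{\alpha_i}{\theta_i}\big(P_\theta S_i-\mathbb ES_i\big),\qquad\tilde T=P_\theta T .
$$
The map $\tilde S$ is triangular, with $\partial_i\tilde S_i=\alpha_iP_\theta\partial_iS_i$. Lemma 3 gives $J_H(\tilde S,\tilde T)\le F_H$. By (3), it suffices to prove $\mathbb EQ(\tilde S,\tilde T)\le\mathbb EQ(S,T)$.

Write $Q(x,y)=\sum_iQ_i(x_i,y_i)$, where $2Q_i(a,b)=\kappa_ia^2-2\sqrt{\kappa_i-1}\,ab+b^2$. We have
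$$
1-\alpha_i^2=\frac{(\kappa_i-1)(1-\theta_i^2)}{(\sqrt{\kappa_i}+\theta_i)^2},\qquad
1-\alpha_i\theta_i=\frac{\sqrt{\kappa_i}\,(1-\theta_i^2)}{\sqrt{\kappa_i}+\theta_i},
$$
and hence
$$
Q_i(a,b)-Q_i(\alpha_ia,\theta_ib)=\frac{1-\theta_i^2}2\Big(\frac{\sqrt{\kappa_i(\kappa_i-1)}}{\sqrt{\kappa_i}+\theta_i}\,a-b\Big)^2\ge0.\tag{4}
$$

By Parseval's identity, $\mathbb EQ_i(S_i,T_i)=\sum_\nu Q_i(a_\nu,b_\nu)$, where $a_\nu,b_\nu$ are the orthonormal Hermite coefficients of $S_i,T_i$. Passing to $(\tilde S_i,\tilde T_i)$ increases no term of this sum:

- For $\nu=0$, the pair is unchanged.
- If $\nu\ne0$ is supported in $\{1,\dots,i\}$, the pair becomes $(\theta^\nu/\theta_i)(\alpha_ia_\nu,\theta_ib_\nu)$. The ordering gives $\theta^\nu\le\theta_i$, and (4) applies.
- Otherwise $a_\nu=0$, and the pair becomes $(0,\theta^\nu b_\nu)$. ∎

## 3. Sequential selection of the tangency points

### 3.1. A finite set of points between two convex expectations

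Lemma 4 gives a lower bound on $F_H$ as soon as $\mathbb EH(P_\theta T)$ is bounded from above. We now show that about $e^{\rho(\theta)}$ values of $H$ are enough for this.

Let $r_i=\sqrt{\theta_i}$, so that $P_\theta=P_rP_r$. Write $P_rh(u)=\int k(u,g)h(g)\,d\gamma(g)$, where $k$ is the symmetric Mehler kernel. For a *rule* $\mathbf u=(u_1,\dots,u_n)$ of points in $\mathbb R^d$, define
$$
\Delta h(g)=\frac1n\sum_jk(u_j,g)h(u_j)-P_rh(g).
$$
Let $\langle y\rangle=(1+|y|^2)^{1/2}$, and let $\mathcal C$ be the set of convex functions $\Phi$ with $|\Phi|\le\langle\cdot\rangle^2$. For $W\in L^8(\gamma;\mathbb R^m)$, set
$$
\mathcal E_{\mathbf u}(W)=\mathbb E\Big[\big(\langle W\rangle^2+6\langle P_\theta W\rangle^2\big)|\Delta1|+5\langle P_\theta W\rangle\,|\Delta P_rW|\Big].
$$

**Lemma 5.** *(i) For every rule and every $\Phi\in\mathcal C$,*
$$
\mathbb E\Phi(P_\theta W)-\mathcal E_{\mathbf u}(W)\le\frac1n\sum_j\Phi\big(P_rW(u_j)\big)\le\mathbb E\Phi(W)+\mathcal E_{\mathbf u}(W).\tag{5}
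$$
*(ii) Let $0<\delta<1$ and*
$$
n=\Big\lceil4\delta^{-2}\exp\Big\{\Big(\sqrt{\rho(\theta)}+\sqrt{2\log(4/\delta)}\Big)^2\Big\}\Big\rceil.\tag{6}
$$
*If the $u_j$ are pairwise independent with law $\gamma$, the mean of $\mathcal E_{\mathbf u}(W)$ is at most $12\delta\|\langle W\rangle\|_8^2$.*

*Proof.* (i) Put $y_j=P_rW(u_j)$ and $\tilde W=P_\theta W$. Jensen's inequality gives $\frac1n\sum_j\Phi(y_j)\le\mathbb E[(1+\Delta1)\Phi(W)]$, which proves the right inequality.

Let $\zeta(g)$ be the subgradient of least norm of $\Phi$ at $\tilde W(g)$. Moving a distance $\langle\tilde W\rangle$ in the direction of $\zeta$ and using $|\Phi|\le\langle\cdot\rangle^2$ shows that $|\zeta|\le5\langle\tilde W\rangle$. Multiply the inequality $\Phi(y_j)\ge\Phi(\tilde W)+\zeta^\top(y_j-\tilde W)$ by $k(u_j,\cdot)/n$, sum over $j$, and integrate. This gives
$$
\frac1n\sum_j\Phi(y_j)\ge\mathbb E\big[(1+\Delta1)\Phi(\tilde W)+\zeta^\top(\Delta P_rW-\tilde W\Delta1)\big],
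$$
and the left inequality follows.

(ii) Write $\rho=\rho(\theta)$. Let $(U,U')$ have density $k$ with respect to $\gamma\otimes\gamma$, so that $U'_i=r_iU_i+\sqrt{1-r_i^2}\,Z_i$ with $Z$ standard Gaussian and independent of $U$. Then
$$
\log k(U,U')=\rho+\tfrac12\sum_i(U_i'-Z_i)(U_i'+Z_i).
$$
This has the law of $\rho+\sum_ir_i\xi_i\xi_i'$, for independent standard normal variables $\xi_i,\xi_i'$. For $0\le\lambda\le1$,
$$
\mathbb Ee^{\lambda(\log k-\rho)}=\prod_i(1-\lambda^2\theta_i)^{-1/2}\le e^{\lambda^2\rho}.
$$
Take $t=2\log(4/\delta)$, $\bar k=e^{(\sqrt\rho+\sqrt t)^2}$ and $\lambda=\min(1,\sqrt{t/\rho})$. Markov's inequality gives $\mathbb P(k(U,U')>\bar k)\le e^{-t}=\delta^2/16$.

For fixed $g$, the quantity $\Delta h(g)$ is a centered average of pairwise independent terms. Split $k$ at the level $\bar k$. The bounded part has variance at most $(\bar k/n)P_r|h|^2(g)$. Applying Cauchy–Schwarz to this part and Hölder's inequality to the other gives, for any $h'\ge0$,
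$$
\mathbb E_{\mathbf u}\mathbb E\big[h'|\Delta h|\big]\le\sqrt{\bar k/n}\,\|h'\|_2\|h\|_2+2\cdot\frac\delta4\|h'\|_4\|h\|_4\le\delta\|h'\|_4\|h\|_4 .
$$
Apply this to each term of $\mathcal E_{\mathbf u}(W)$. By Jensen's inequality, neither $P_r$ nor $P_\theta$ increases $\|\langle W\rangle\|_8$, and the claim follows. ∎

### 3.2. Iterative refinement

> **Algorithm 1. Refinement by smoothed transport**
>
> **Input:** $0<\theta_1\le\dots\le\theta_d<1$ and $\eta\in(0,1]$. Set $\tau=\eta/5$, take $K$ and $H$ from Lemma 2, and initialize $M=0$.
>
> 1. Compute $(S,T)=(S^M,T^M)$.
> 2. Choose a rule $\mathbf u$ of least size such that $K\mathcal E_{\mathbf u}(T)\le\tau$.
> 3. At each point $y_j=P_rT(u_j)$, obtain an affine function $l_j$ from Lemma 2.
> 4. Set $M^+=\max(M,l_1,\dots,l_n)$.
> 5. If $\mathbb E(M^+-M)(T)>\tau$, replace $M$ by $M^+$ and return to Step 1.
>
> **Output:** $\overline{\mathcal Z}=(2\pi)^{d/2}e^{F_M}$ and $\underline{\mathcal Z}=\overline{\mathcal Z}\,e^{-\Gamma(\theta)-\eta}$.

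Only Step 3 evaluates the target. The other steps operate on known functions, and their arithmetic cost does not enter $N^*$. Running time is treated in Section 4.4.

## 4. Complexity Analysis

### 4.1. Upper bound

**Lemma 6.** *In each round of Algorithm 1,*
$$
\big(\mathbb E(M^+-M)(T)\big)^2\le CK^2s^4\,(F_M-F_{M^+}).
$$

*Proof.* Let $X=S(G)\sim p_M$ and $z=DX$. Put $y=\mathrm{prox}_M(z)=T(G)$, $y^+=\mathrm{prox}_{M^+}(z)$, and
$$
\omega=\psi_{M^+}(z)-\psi_M(z)\in[0,|z|^2/2].
$$
Strong convexity of $M+\frac12|z-\cdot|^2$ gives
$$
\omega\ge(M^+-M)(y^+)+\tfrac12|y^+-y|^2 .
$$
The convex functions $M$ and $M^+$ lie between $0$ and $\frac K2|\cdot|^2$. They are therefore $2K|z|$-Lipschitz on the centered ball of radius $|z|$, which contains $y$ and $y^+$. Hence
$$
(M^+-M)(y)\le\omega+4K|z|\sqrt{2\omega}\le7K|z|\sqrt\omega .
$$
By Cauchy–Schwarz and Lemma 1,
$$
\big(\mathbb E(M^+-M)(y)\big)^2\le49K^2\,\mathbb E\big[|z|^2(1+\omega)\big]\;\mathbb E\frac\omega{1+\omega}\le CK^2s^4\,\mathbb E(1-e^{-\omega}).
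$$
Finally, $\mathbb E(1-e^{-\omega})\le-\log\mathbb Ee^{-\omega}=F_M-F_{M^+}$. ∎

**Theorem 1.** *For every $\theta\in[0,1)^d$ and $\eta\in(0,1]$, there is a deterministic certified method with gap at most $\Gamma(\theta)+\eta$ that uses at most*
$$
\exp\Big\{\Big(\sqrt{\rho(\theta)}+C\sqrt{\log(2s/\eta)}\Big)^2\Big\}\tag{7}
$$
*evaluations.*

*Proof.* Raise the zero entries of $\theta$ slightly, so that $\rho$ grows by at most $1$. This does not increase $\Gamma$. Permute the coordinates to make $\theta$ nondecreasing, and run Algorithm 1.

*Validity.* Both $H/K$ and $M^+/K$ belong to $\mathcal C$. In the last round, (5), Step 3 and the stopping test give
$$
\mathbb EH(P_\theta T)\le\frac1n\sum_jH(y_j)+\tau\le\frac1n\sum_jM^+(y_j)+2\tau\le\mathbb EM^+(T)+3\tau\le\mathbb EM(T)+4\tau .
$$
Jensen's inequality gives $\mathbb EL_i(\partial_iS_i)\le\mathbb EL_i(P_\theta\partial_iS_i)$. Lemmas 3, 4 and 2 then yield
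$$
F(\psi)\le F_M=J_M(S,T)\le F_H+\Gamma(\theta)+4\tau\le F(\psi)+\Gamma(\theta)+\eta .
$$

*Cost.* We always have $F_M\in[-s/2,0]$, so Lemma 6 bounds the number of rounds by $1+CK^2s^5/\tau^2$. Since $|T|\le|DS|$, Lemma 1 gives $\|\langle T\rangle\|_8\le Cs$. By Lemma 5(ii), each rule has size at most (6) with $\delta=\tau/(CKs^2)$.

Applying (5) to $|\cdot|^2$ gives $\frac1n\sum_j|y_j|^2\le Cs^2$. By concavity of the logarithm, Step 3 uses at most $n\,(1+K\log(1+CKs^2/\tau))$ evaluations. Both $1/\delta$ and all factors other than $n$ are polynomial in $s/\eta$, which proves (7). ∎

### 4.2. Lower bound

Let $\Gamma_N=\min\{\Gamma(\theta):\rho(\theta)\le\log N\}$. In this subsection, $\theta$ is a minimizer, $\Lambda_i=\Lambda_i(\theta_i)$ and $w_i=w_i(\theta_i)$.

**Lemma 7.** *For any points $g_1,\dots,g_N\in\mathbb R^d$,*
$$
\mathbb E\min_j\sum_iw_i(G_i-g_{j,i})^2\ge\sum_iw_i(1-\theta_i).
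$$

*Proof.* Let $\hat\jmath$ be the minimizing index, and put $1-\vartheta_i=\mathbb E\,\mathrm{Var}(G_i\mid\hat\jmath)$. The left side is at least $\sum_iw_i(1-\vartheta_i)$. Let $\mathsf h$ denote differential entropy. Gaussians maximize it at given variance, so
$$
\log N\ge\mathsf h(G)-\mathsf h(G\mid\hat\jmath)\ge\rho(\vartheta).
$$
Thus $\vartheta$ lies in the convex set over which $\theta$ minimizes $\Gamma$. First-order optimality and (2) give $\sum_iw_i(\vartheta_i-\theta_i)\le0$. ∎

**Theorem 2.** *Let $\phi_0(x)=\frac12\sum_i\sqrt{\kappa_i}\,x_i^2$, with normalizing constant $\mathcal Z_0$. Let $t_1=0,t_2,\dots,t_N$ be arbitrary. There are potentials $\phi_\pm$ satisfying Assumption 1, with the same values and gradients as $\phi_0$ at every $t_j$, such that*
$$
\mathcal Z_-\ge e^{\Gamma_N/2}\mathcal Z_0,\qquad\mathcal Z_+\le e^{-\Gamma_N/2}\mathcal Z_0 .
$$
*Hence a certified method that makes $N$ evaluations of $\phi_0$ has gap at least $\Gamma_N$.*

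*Proof.* Let $a_i=\kappa_i^{-1/2}$ and $H_0(y)=\frac12\sum_ia_iy_i^2$. If $H$ is a diagonal quadratic with curvature $a$ in coordinate $i$, then $\phi_H$ has curvature $(1+\kappa_ia)/(1+a)$ there. Thus $\phi_{H_0}=\phi_0$.

Put $y_j=\mathrm{prox}_{H_0}(Dt_j)$ and $v_j=Dt_j-y_j=\nabla H_0(y_j)$. Define $H_-$, and the conjugate of $H_+$, as maxima of tangents:
$$
H_-(y)=H_0(y)-\min_jH_0(y-y_j),\qquad H_+^*(v)=H_0^*(v)-\min_jH_0^*(v-v_j).
$$
Since $y_1=v_1=0$, both $H_\pm$ are nonnegative and vanish at the origin. They satisfy $H_\pm(y_j)=H_0(y_j)$ and $v_j\in\partial H_\pm(y_j)$. So the potentials $\phi_\pm=\phi_{H_\pm}$ match the data.

*The bound on $\mathcal Z_-$.* Let $H_1(y)=\frac12\sum_i\theta_ia_iy_i^2$. The Gaussian $p_{H_1}$ has precisions $\sqrt{\kappa_i}/\Lambda_i$, so $\int e^{-\phi_{H_1}}=e^{\Gamma_N/2}\mathcal Z_0$.

For $X\sim p_{H_1}$, the vector $Y=\mathrm{prox}_{H_1}(DX)$ has independent centered Gaussian coordinates, with
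$$
a_i\mathrm{Var}\,Y_i=\frac{a_i(\kappa_i-1)}{(1+\theta_ia_i)(1+\theta_i\kappa_ia_i)}=w_i .
$$
Lemma 7 gives $\mathbb EH_-(Y)\le\frac12\sum_iw_i\theta_i=\mathbb EH_1(Y)$. Therefore
$$
\mathbb E\phi_-(X)\le\mathbb E[H_-(Y)+Q(X,Y)]\le\mathbb E\phi_{H_1}(X).
$$
By Jensen's inequality, $\mathbb Ee^{\phi_{H_1}(X)-\phi_-(X)}\ge1$, which is the claimed bound.

*The bound on $\mathcal Z_+$.* Now let $X\sim p_{H_+}$, $c_i=\sqrt{\kappa_i}\Lambda_i$ and $\tilde X_i=\sqrt{c_i}X_i$. Talagrand's inequality [19] provides a coupling with $G$ such that
$$
\tfrac12\mathbb E|\tilde X-G|^2\le\mathrm{KL}(\tilde X\,\|\,\gamma)=\tfrac12\mathbb E|\tilde X|^2+\tfrac d2\log2\pi-\mathsf h(\tilde X).
$$
Let $V_i=\sqrt{a_iw_i}\,G_i$. Since $H_0^*(v)=\frac12\sum_iv_i^2/a_i$, Lemma 7 gives $\mathbb EH_+^*(V)\le\frac12\sum_iw_i\theta_i$.

Put $b_i=w_i(\theta_i+a_i)$. Substituting (2) shows that
$$
1/c_i=1-b_i,\qquad a_iw_i(\kappa_i-1)/c_i=b_i^2 .
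$$
In particular $0<b_i<1$. Fenchel's inequality $\psi_{H_+}(DX)\ge V^\top DX-H_+^*(V)-\frac12|V|^2$ now gives
$$
\begin{aligned}
\mathbb E\phi_+(X)&\ge\sum_i\Big(\frac{1-b_i}2\mathbb E\tilde X_i^2+b_i\,\mathbb EG_i\tilde X_i-\frac{b_i}2\Big)\\
&=\tfrac12\mathbb E|\tilde X|^2-\tfrac12\sum_ib_i\,\mathbb E(\tilde X_i-G_i)^2\ \ge\ \mathsf h(\tilde X)-\tfrac d2\log2\pi .
\end{aligned}
$$
Hence
$$
\log\mathcal Z_+=\mathsf h(X)-\mathbb E\phi_+(X)\le\tfrac d2\log2\pi-\tfrac12\sum_i\log c_i=\log\mathcal Z_0-\Gamma_N/2 .
$$
A method returns the same interval for $\phi_0$ and $\phi_\pm$, so this interval contains both $\mathcal Z_+$ and $\mathcal Z_-$. ∎

**Remark 2.** The hardest target is the Gaussian whose precision is the geometric mean of $\mathbf A$ and $\mathbf B$. The points in Theorem 2 are arbitrary, so the bound also covers randomized methods whose output is valid for every random choice.

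Higher derivatives do not help either. If the tangents are taken over small balls around the $y_j$, then $\phi_\pm=\phi_0$ near each $t_j$. The resulting loss in Lemma 7 tends to zero with the radius.

### 4.3. Complexity theorem

**Theorem 3.** *Under Assumption 1, the bounds (1) hold for all $d$, all $\mathbf B\preceq\mathbf A$ and all $\varepsilon>0$.*

*Proof.* We have $\Gamma_N\le\varepsilon$ exactly when $\log N\ge R(\varepsilon)$. So Theorem 2 gives the lower bound.

For the upper bound, let $\theta$ attain $R(\varepsilon)$, and put $\theta_i'=\theta_i+(1-\theta_i)/(2d)$. Then $\rho(\theta')\le R(\varepsilon)+\frac12\log2$. Convexity and $\Lambda_i(1)=1$ give $\Gamma(\theta')\le(1-\frac1{2d})\varepsilon$. Apply Theorem 1 to $\theta'$ with $\eta=\min(1,\varepsilon)/(2d)$. ∎

### 4.4. From evaluation counts to running time

Algorithm 1 uses exact transport maps and integrals. For gaps of order $d$, these can be replaced by a single concave maximization over polynomial maps. We count real arithmetic operations, with $\exp$, $\log$ and square roots at unit cost.

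**Theorem 4.** *Fix $a>0$ and suppose that $s\le d^a$. There is a deterministic certified method which, given any $\theta\in[0,1)^d$, has gap at most $\Gamma(\theta)+O(d/\log d)$. It uses at most $\exp(\rho(\theta)+O(d/\log d))$ evaluations and operations. The implied constants depend only on $a$.*

The proof is in Appendix A. With an optimal $\theta$, Theorem 2 shows that this tradeoff cannot be improved beyond the $O(d/\log d)$ terms.

## 5. Application to moments and importance sampler variance

The law for $\mathcal Z$ carries over to moments. Let $\Gamma'_N$ be defined like $\Gamma_N$, using only $\kappa_2,\dots,\kappa_d$.

**Corollary 1.** *Let $f(x)=(x_1-c)^m$, with $m\ge2$ even and $c\in\mathbb R$. Bounds on $\mathcal I$ certified with $N$ evaluations have worst-case gap at least $\Gamma_N'$. For $\eta\in(0,1]$, the gap $\Gamma_N'+\eta$ is achieved with $\exp\{(\sqrt{\log N}+C_m\sqrt{\log(2s/\eta)})^2\}$ evaluations.*

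*Proof.* For the lower bound, apply Theorem 2 to potentials of the form $x_1^2/2+\tilde\phi(x_2,\dots,x_d)$.

For the upper bound, let $\sigma(u)=\tau\log(1+e^{u/\tau})$, with $0<\tau\le1$. This function is log-concave, being a primitive of the logistic distribution function. It satisfies
$$
0\le\sigma(u)-\max(u,0)\le\tau,\qquad0\le(\log\sigma)'\le1/\tau,\qquad0\le-(\log\sigma)''\le1/\tau^2 .
$$
In particular,
$$
0\le\sigma(u)^m+\sigma(-u)^m-u^m\le C_m\tau(1+u^m).
$$
The argument of Lemma 3 bounds the density of $X_1$ by $\sqrt{\kappa_1}$, so $\mathbb E(X_1-c)^m\ge c_ms^{-m/2}$. Take $\tau$ to be a small multiple of $\eta s^{-m/2}$. Then $\mathcal I$ is within a factor $e^{\eta/4}$ of the sum of the normalizing constants of the two potentials
$$
\phi(x)-m\log\sigma\big(\pm(x_1-c)\big).
$$

These potentials satisfy the curvature bounds with $\kappa_1$ replaced by $\kappa_1+m/\tau^2$. Their gradients at the origin have norm at most $m/\tau$. Recenter them by Remark 1, adding at most $\eta/4$ to the gap.

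Finally, apply Theorem 1 with tolerance $\eta/4$, with $\theta_2,\dots,\theta_d$ attaining $\Gamma_N'$, and with $\theta_1=e^{-\eta/4}$. The first coordinate adds at most $\eta/4$ to $\Gamma$ and $O(\log(2/\eta))$ to $\rho$. ∎

An importance sampler with $n$ draws from a proposal $q$ and known $\mathcal Z$ estimates $\mathcal I/\mathcal Z$ with variance $(\mathcal J-\mathcal I^2)/(n\mathcal Z^2)$, where $\mathcal J=\int f^2\pi^2/q$. Suppose that $q$ is Gaussian with precision $\mathrm{Diag}(\lambda_i)$ and all $\lambda_i<2$. Then $\pi^2/q$ satisfies the curvature bounds with eigenvalues $(2\kappa_i-\lambda_i)/(2-\lambda_i)$. Theorem 1, Corollary 1 and Remark 1 therefore bound each of the three integrals used in [1] to certify this variance.

## 6. Explicit rates and comparison with tangent Gaussian envelopes

### 6.1. Equal eigenvalues

**Corollary 2.** *Let all $\kappa_i=\kappa$, and put $\chi=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $0<\varepsilon\le\frac d2\log\kappa$,*
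$$
R(\varepsilon)=\frac d2\log\frac{1+\chi\coth(\varepsilon/2d)}2 .
$$
*For fixed $\kappa$ and $\varepsilon$, we have $N^*(\varepsilon)=\big((1+o(1))\chi d/\varepsilon\big)^{d/2}$ as $d\to\infty$.*

*Proof.* By convexity and symmetry, equal $\theta_i$ are optimal. The formula follows from
$$
\tanh\big(\tfrac12\log\Lambda_i(\theta_i)\big)=\chi\,\frac{1-\theta_i}{1+\theta_i}.
$$
For fixed $\kappa$ and $\varepsilon$, the two sides of (1) differ by $O(\sqrt d\log d)$. ∎

For example, with $\kappa=10$ and $d=20$, certifying $\mathcal Z$ within a ratio of two requires more than $7\times10^{11}$ evaluations.

The envelopes of [1] use each tangency point separately, and this has an exponential price.

**Lemma 8.** *Let all $\kappa_i=\kappa$ and $\phi(x)=|x|^2/2$. For any choice of tangency points, the envelopes of [1] need at least $\big((\kappa-1)/(e^{2\varepsilon/d}-1)\big)^{d/2}$ points to reach gap $\varepsilon$.*

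*Proof.* The majorant is exact. The minorant is $\underline C(x)=\exp(-\frac12|x|^2-\frac{\kappa-1}2\min_j|x-t_j|^2)$. Let $X$ have density proportional to $\underline C$, and write $\mathsf h(X)=\frac d2\log(2\pi e\sigma^2)$. The entropy bound used in Lemma 7 gives $\mathbb E|X|^2\ge d\sigma^2$ and $\mathbb E\min_j|X-t_j|^2\ge d\sigma^2N^{-2/d}$. With $c=1+(\kappa-1)N^{-2/d}$,
$$
\log\int\underline C\le\tfrac d2\log(2\pi e\sigma^2)-\tfrac d2c\sigma^2\le\tfrac d2\log(2\pi/c).
$$
So the gap is at least $\frac d2\log c$. ∎

For fixed $\kappa$ and $\varepsilon$, this exceeds $N^*(\varepsilon)$ by the factor $\big((\sqrt\kappa+1)^2/2+o(1)\big)^{d/2}$.

### 6.2. Decaying eigenvalues

In Bayesian inverse problems, the data often affect only a few directions strongly, so that $\kappa_i\to1$. The bound (7) does not involve $d$ explicitly, which lets us identify when certification escapes the curse of dimensionality.

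**Corollary 3.** *Fix $\kappa_1\ge\kappa_2\ge\dots>1$, and let $N_d^*$ refer to the first $d$ terms. For each $\varepsilon>0$,*
$$
\sup_dN_d^*(\varepsilon)<\infty\quad\Longleftrightarrow\quad\sum_i(\kappa_i-1)<\infty .
$$
*If $\kappa_i-1\asymp i^{-a}$ with $a>1$, then $\log\sup_dN_d^*(\varepsilon)\asymp\varepsilon^{-1/(a-1)}$ as $\varepsilon\to0$.*

*Proof.* By (2), $\Gamma(\theta)\asymp\sum_i(\kappa_i-1)(1-\theta_i)$, with constants depending only on $\kappa_1$. If $\rho(\theta)\le\log N$, at most $2\log_2N$ entries of $\theta$ exceed $1/2$. Hence
$$
\Gamma_N\gtrsim\sum_{2\log_2N<i\le d}(\kappa_i-1),
$$
and Theorem 2 gives both lower bounds.

If the series converges, then $s$ is bounded in $d$. Apply Theorem 1 with finitely many $\theta_i$ close to $1$ and the others equal to $0$. In the polynomial case, take $1-\theta_i=\min(1,(i/m)^a)$. Then $\rho(\theta)\le am/2$ and $\Gamma(\theta)\lesssim m^{1-a}$, so $m\asymp\varepsilon^{-1/(a-1)}$ suffices. ∎

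## 7. Conclusion

We have identified the exponential cost of certified integration under two-sided curvature bounds. It is given by the rate function $R$, it is forced by one Gaussian target, and it is attained by a sequential envelope method.

Three questions remain. The error term in (1) is not negligible when the cost is polynomial, for instance in fixed dimension. The optimal running time is established only for gaps of order $d$. Finally, we have not treated curvature matrices that vary with the tangency point, which [1] also allows.

## Appendix A. Proof of Theorem 4

Assume that $d$ is large, and take $H$ from Lemma 2 with $\tau=1/2$. Put $\lambda=1-1/\log d$. Clip each $\theta_i$ to $[1/(2d),\lambda]$, and order the coordinates as in Lemma 4. This increases $\rho$ by $O(1)$. Since $\Lambda_i(\lambda)\le1/\lambda$, it increases $\Gamma$ by $O(d/\log d)$. Below, *quasi-polynomial* means at most $\exp((\log d)^{O(1)})$.

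**Step 1: polynomial maps suffice.** Apply $P_{(\lambda,\dots,\lambda)}$ to $(S^H,T^H)$. By (3) and Jensen's inequality, $J_H$ decreases by at most $d\log(1/\lambda)$.

Next, truncate the Hermite expansions at total degree $p=\lceil\log^3d\rceil$. This changes $S$, $T$ and each $\partial_iS_i$ by at most $d^{O(1)}\lambda^p\le d^{O(1)}e^{-\log^2d}$ in $L^2$. On $L^2$ balls of polynomial radius, $J_H$ is $d^{O(1)}$-Lipschitz in these arguments.

Let $\mathcal P$ be the set of polynomial pairs $(S,T)$ of degree at most $p$, with $S$ triangular and $L^2$ norm at most a suitable $d^{O(1)}$. We have shown that
$$
\max_{\mathcal P}J_H\ge F_H-O(d/\log d).\tag{8}
$$
In Hermite coordinates, $\mathcal P$ is a Euclidean ball of quasi-polynomial dimension.

**Step 2: a rule for one block.** Split the coordinates into $\lceil d/b\rceil$ blocks of size at most $b=\lceil\log^6d\rceil$. For one block, let $\mathbf h$ be the vector of all orthonormal Hermite polynomials of degree at most $p$ in its variables. There are at most $(b+1)^p$ of them, and Gaussian hypercontractivity bounds their $L^8$ norms by $7^{p/2}$. Thus $\log\|\langle\mathbf h\rangle\|_8=O(p\log b)$.

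Let $\delta_0=e^{-\log^2d}$, and let $\rho_0\le b\log\log d$ be the block's share of $\rho$. Lemma 5(ii) makes the mean of $\mathcal E_{\mathbf u}(\mathbf h)$ at most $\delta_0/8$ for a size $n$ with
$$
\log n\le\rho_0+O\big(\sqrt{\rho_0\,p\log b}+p\log b\big)=\rho_0+O(b/\log d).
$$

To find a rule deterministically, let $u_j$ be the coordinatewise normal quantile of $\xi+j\xi'\bmod1$. For independent uniform $\xi,\xi'$ in the block's unit cube, these points are pairwise independent Gaussians. With probability at least $1/4$, we have both of the following:

- $\mathcal E_{\mathbf u}(\mathbf h)\le\delta_0/4$;
- all coordinates of all $\xi+j\xi'$ are at distance at least $1/(8nb)$ from the integers.

Near such a seed, the $|u_j|$ are polylogarithmic. Moreover, $k(u_j,\cdot)\gamma$ is a Gaussian with variances at least $1/\log d$. So the integrand defining $\mathcal E_{\mathbf u}(\mathbf h)$ has Gaussian tails, and has quasi-polynomial Lipschitz constants in both the integration variable and the seed.

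The seed has dimension at most $2b$, and the integral has dimension at most $b$. A grid search over seeds, with each integral computed to within $\delta_0/4$ by a Riemann sum, therefore finds a rule with $\mathcal E_{\mathbf u}(\mathbf h)\le\delta_0$ in quasi-polynomial time.

Every polynomial map of degree at most $p$ on the block has the form $W=\mathbf M\mathbf h$, for a matrix with $\|\mathbf M\|^2\le\mathbb E|W|^2$. If $\Phi\in\mathcal C$, then $\Phi(\mathbf M\,\cdot)/\mathbb E\langle W\rangle^2\in\mathcal C$. So this one rule satisfies (5) for all such $W$, with error $\delta_0\mathbb E\langle W\rangle^2$.

**Step 3: the product rule.** The Cartesian product of the block rules has $n\le\exp(\rho(\theta)+O(d/\log d))$ points. Let $W$ be a polynomial map of degree at most $p$ on $\mathbb R^d$. Give each block one of three states:

- state 0: Gaussian variables and no smoothing;
- state 1: variables uniform on the block rule, and smoothing by $P_r$;
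- state 2: Gaussian variables and smoothing by $P_\theta$.

Condition on all other blocks and apply Step 2. Moving a block from state 0 to 1, or from 1 to 2, raises the mean of $\Phi$ by at most $\delta_0$ times the mean of $\langle\cdot\rangle^2$ with that block in state 0.

The mean of $\langle\cdot\rangle^2$ itself grows by a factor of at most $1+\delta_0$ from state 0 to 1, and does not grow from state 0 to 2. It is thus at most $(1+\delta_0)^d\mathbb E\langle W\rangle^2$ for every assignment of states. Changing the blocks one at a time proves (5) for the product rule, with error $2d\delta_0\mathbb E\langle W\rangle^2$.

**Step 4: the concave program.** Using the product rule, define on $\mathcal P$ the concave function
$$
\widehat J(S,T)=\frac d2+\frac1n\sum_j\Big[\sum_iL_i\big(P_r\partial_iS_i(u_j)\big)-H\big(P_rT(u_j)\big)\Big]-\mathbb EQ(S,T).
$$
Apply Step 3 to $W=((\partial_iS_i)_i,T)$ and $\Phi(v,y)=H(y)-\sum_iL_i(v_i)$. Here $\mathbb E|W|^2\le d^{O(1)}$, and $\Phi/d^{O(1)}\in\mathcal C$. Together with Lemma 4, this gives
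$$
J_H-1\le\widehat J\le F_H+\Gamma(\theta)+1\qquad\text{on }\mathcal P .
$$
By (8),
$$
F_H-O(d/\log d)\le\max_{\mathcal P}\widehat J\le F_H+\Gamma(\theta)+1.\tag{9}
$$

The term $\mathbb EQ(S,T)$ is an explicit quadratic form in the Hermite coefficients. Replacing $H$ at each node by the affine function of Lemma 2 gives an affine majorant of $\widehat J$ that is tight to within $1/2$ at the current point. Computing it costs $n$ times a quasi-polynomial factor. Its slope has quasi-polynomial norm, since $|u_j|\le d^{O(1)}$ and the degree is $p$.

Projected supergradient ascent therefore computes $\max_{\mathcal P}\widehat J$ to within $2$ in quasi-polynomially many steps. By (9) and Lemma 2, this value places $F(\psi)$ in a known interval of length $\Gamma(\theta)+O(d/\log d)$. ∎
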